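\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{{\cal G}}
\newcommand{\CV}{{\rm CV}}

\title{Worst-Case Learning Curves and Predictive Prior Design\\ in Singular Asymptotic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regular statistical model, a smooth positive prior affects the average generalization loss only at order $1/n^2$. We show that in a singular model the prior decides the rate of learning itself, once the error has to be small for every true distribution in the model. The basis is a new formula for the generalization error of an analytic model, valid for all priors, true parameters, and sample sizes.

Three facts follow. Firstly, the worst-case error of a standard prior is either of order $1/n$ or asymptotic to a constant times $(\log\cdots\log n)/n$, and every number of logarithms occurs. Wide three-layer networks with continuous positive priors have the rate $(\log n)/n$, which is slower than that of maximum likelihood. Secondly, a prior attains the optimal rate $1/n$ if and only if it is doubling for the Kullback--Leibler divergence. Every analytic model has such a prior, and it can be chosen to retain all learning coefficients of a given prior up to any $\varepsilon>0$. Lastly, cross validation attains the optimal rate whenever one of the candidate priors does, whereas maximization of the marginal likelihood can lose a factor $\log n$.
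\end{abstract}

\noindent{\bf Keywords.} Prior design, singular model, learning curve, cross validation, doubling measure

\section{Introduction}

A Bayesian prediction is only as good as its prior allows. Predictive prior design asks for a prior that makes the average generalization loss small, and for a way to recognize it from data.

For regular models, Watanabe \cite{W15} computed the effect of the prior, which has order $1/n^2$ for sample size $n$. He proved that cross validation (CV) and the widely applicable information criterion (WAIC) estimate this effect, showed that the marginal likelihood does not, and left singular models as an open problem. For singular models, the established theory fixes the true distribution. The average generalization error is then $\lambda/n+o(1/n)$, and CV and WAIC are asymptotically unbiased \cite{W09,W10}. For a smooth positive prior, the learning coefficient $\lambda$ is at most half the number of parameters, and in wide neural networks it can be far smaller \cite{W26}. This is a main reason why Bayesian inference is preferred to maximum likelihood in singular models \cite{W22}.

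A prior, however, must be chosen without knowing the true distribution, which may be close to a singularity without lying on it. Watanabe and Amari \cite{WA03} studied this case in a particular model. Watanabe \cite{W01} described how singularities compete through bias and complexity as $n$ grows. In regression with several candidate models, consistent selection and Bayesian averaging are known to miss the minimax rate \cite{Yang}. In this paper we judge a prior by its largest error over all true parameters, and solve three problems for general analytic models.

The first is to find the error uniformly in the true parameter. Barron's index of resolvability \cite{Barron} is the minimum value of a bias--complexity tradeoff, and it bounds the cumulative error. We prove that the location of this minimum gives the error at each sample size, from above and from below.

The second is to find what the priors in common use achieve. We classify their worst-case learning curves. Besides $1/n$, the possible rates form an infinite sequence of iterated logarithms divided by $n$. Wide neural networks have the slowest of these rates. If a hyperparameter changes the prior density only by a bounded factor, then no method of tuning it changes a slow rate or even its leading constant.

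The third is to design an optimal prior. Bounds on ratios of prior masses are a known sufficient condition for the parametric rate \cite[Theorem 2.4]{GGV}, and comparisons of prior masses also give lower bounds on posterior contraction \cite{Castillo}. We prove that doubling is necessary and sufficient, construct a doubling prior that keeps the benefit of singularities, and prove that selection by CV preserves the optimal rate.

Sections 2 and 3 give the definitions and the main results, and Section 4 treats three examples. The lemmas are proved in Section 5 and the theorems in Section 6. Section 7 discusses the meaning and the limits of the results, and Section 8 concludes.

\section{Basic Definitions}

Let $p(x|w)$, $w\in W\subset\RR^d$, be probability densities with respect to a $\sigma$-finite Borel measure $dx$ on a Euclidean space. The sample $X^n=(X_1,\dots,X_n)$ is drawn independently from $p(x|w^*)$, where $w^*\in W$ is unknown. Expectation over the sample is written $\EE$. A prior $\varphi$ is any Borel probability measure on $W$. The posterior average is written $\EE_\varphi$, and the predictive density is $p(x|X^n)=\EE_\varphi[p(x|w)]$. Put
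\[
f(x,w)=\log\frac{p(x|w^*)}{p(x|w)},\quad
K(w)=\int f(x,w)p(x|w^*)dx,\quad
K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
\]
We write $K(w^*,w)$ when $w^*$ varies. The generalization error and the cross validation error are
\begin{align*}
G_n(\varphi)&=\int p(x|w^*)\log\frac{p(x|w^*)}{p(x|X^n)}dx,\\
\CV_n(\varphi)&=\frac1n\sum_{i=1}^n\log\frac{p(X_i|w^*)}{p(X_i|X^n\setminus X_i)}
=\frac1n\sum_{i=1}^n\log\EE_\varphi[e^{f(X_i,w)}].
\end{align*}
They differ from the corresponding losses in \cite{W15} by terms that do not depend on $\varphi$. In particular, $\CV_n$ can be minimized without knowing $w^*$. The average error and the worst-case error are
\[
\GG_n(w^*,\varphi)=\EE[G_n(\varphi)],\qquad R_n(\varphi)=\sup_{w^*\in W}\GG_n(w^*,\varphi).
\]
We use the same notation for a prior $\hat\varphi$ chosen measurably from the sample. Jensen's inequality gives, for every prior,
\begin{equation}\label{jensen}
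G_n(\varphi)\le\EE_\varphi[K],\qquad \CV_n(\varphi)\ge\EE_\varphi[K_n].
\end{equation}
For a fixed prior, with free energy $F_n(\varphi)=-\log\int e^{-nK_n}d\varphi$, the definitions give
\begin{equation}\label{unbiased}
\EE[\CV_{n+1}(\varphi)]=\GG_n(w^*,\varphi),\qquad
\EE[F_n(\varphi)]=\sum_{i=0}^{n-1}\GG_i(w^*,\varphi).
\end{equation}

\section{Main Results}

\subsection{Definitions and Conditions}

{\bf Notations.} The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $w^*$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\sim b$ for $a/b\to1$. The $k$-fold iterates of $\log$ and $\exp$ are $\log^{(k)}$ and $\exp^{(k)}$, and both are the identity for $k=0$. Subanalytic means globally subanalytic.

\medskip\noindent
{\bf Conditions on the Model.} The following are assumed throughout.\\
(1) ({\bf Parameter set}) $W$ is compact, subanalytic, and the closure of its interior. The model is not constant on some line segment in $W$.\\
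(2) ({\bf Analyticity}) $p(x|w)=p_0(x)e^{\ell(x,w)}$, where $\ell(x,\cdot)$ is holomorphic on a fixed complex neighborhood $W_{\mathbb C}$ of $W$.\\
(3) ({\bf Integrability}) The envelopes $m(x)=\sup_{W_{\mathbb C}}|\ell(x,w)|$ and $Q(x)=\sup_{W_{\mathbb C}}|p(x|w)|$ satisfy $\int(1+m^2)Q\,dx<\infty$.

\medskip
Nothing is assumed about identifiability or the Fisher information. The conditions cover tanh networks of any depth with bounded inputs and Gaussian noise, matrix factorizations with Gaussian noise, and analytic models with positive probabilities on a finite set.

\medskip\noindent
{\bf Definition.} (Standard priors) A prior is {\it standard} if its density is, up to a factor between two positive constants, a finite sum of products $\prod_i|g_i(w)|^{c_i}$. Here the $c_i$ are real, and the $g_i$ are analytic near $W$ and nonzero almost everywhere. Continuous positive densities and Dirichlet priors are standard. So is Jeffreys' prior when it is positive almost everywhere.

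\medskip\noindent
{\bf Definition.} (Effective bias and doubling) For a prior $\varphi$, let
\[
V(t)=V(w^*,t)=\varphi\{w:K(w^*,w)\le t\}.
\]
For $\beta>0$, the {\it effective bias} $\tau(\beta)$ is the smallest minimizer of
\[
\beta t-\log V(t)\qquad(t\ge0).
\]
It exists because $V$ is upper semicontinuous, and it is at most $\max K$. Put
\[
U(\beta)=\sup_{w^*}\beta\tau(\beta),\qquad
D(t)=\sup_{w^*}\sup_{s\ge t}\frac{V(w^*,2s)}{V(w^*,s)},\qquad D(0)=\sup_{t>0}D(t),
\]
where a zero denominator gives $\infty$. The prior is {\it doubling} if $D(0)<\infty$.

\subsection{Main Theorems}

\begin{Theorem}
For $0<\eta\le1/2$ there is a constant $C$, depending only on $\eta$ and the model, such that for every prior, every $w^*\in W$, and every $n\ge1$,
\[
(1-\eta)\,\tau((1+\eta)n)-\frac Cn\;\le\;\GG_n(w^*,\varphi)\;\le\;(1+\eta)\,\tau((1-\eta)n)+\frac Cn .
\]
\end{Theorem}

\begin{Theorem}
Let $\varphi_0$ be a standard prior.\\
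{\rm(1)} Either $\varphi_0$ is doubling and $R_n(\varphi_0)\asymp1/n$, or there are an integer $k\ge1$ and a constant $0<\Delta<\infty$ such that
\[
R_n(\varphi_0)\sim\Delta\,\frac{\log^{(k)}n}{n}.
\]
The integer $k$ is determined by $\log D(t)\asymp\log^{(k)}(1/t)$ as $t\to0$. The first case occurs, and so does every $k\ge1$.\\
{\rm(2)} Let $\hat\varphi$ be chosen from the sample. Suppose that its posterior is at most $A$ times the posterior of $\varphi_0$, for a constant $A$. Then $R_n(\hat\varphi)$ falls in the same case as $R_n(\varphi_0)$, with the same $k$ and $\Delta$.
\end{Theorem}

\begin{Theorem}
The constants in this theorem depend only on the model.\\
{\rm(1)} Every method of prediction has worst-case error at least $c/n$. A prior attains this rate if and only if it is doubling. More precisely,
\[
1+\sup_{n\ge1}nR_n(\varphi)\asymp1+\log D(0).
\]
{\rm(2)} For every prior $\varphi_0$ and every $0<\varepsilon\le1/2$, there is a prior $\varphi$ such that, for all $n\ge1$ and $w^*\in W$,
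\[
R_n(\varphi)\le\frac{C\log(1/\varepsilon)}{n},\qquad
\EE[F_n(\varphi)]\le\EE[F_n(\varphi_0)]+\varepsilon\log n+C.
\]
\end{Theorem}

\begin{Theorem}
Let $\hat\varphi$ minimize $\CV_n$ over an arbitrary set ${\cal P}$ of priors. There is a constant $C$, depending only on the model, such that for all $n\ge2$ and $w^*\in W$,
\[
\sqrt{\GG_n(w^*,\hat\varphi)}\le\inf_{\varphi\in{\cal P}}\sqrt{\GG_{n-1}(w^*,\varphi)}+\frac{C}{\sqrt n}.
\]
\end{Theorem}

These theorems have four consequences for prior design.\\
(1) Theorem 2 (2) applies if the density ratio $\hat\varphi/\varphi_0$ stays between two positive constants. This covers a compact continuous family of positive priors, whether it is tuned by CV, WAIC, or any other criterion.\\
(2) It also applies if $\hat\varphi$ maximizes the marginal likelihood among finitely many standard priors. In that case $\varphi_0$ is their average and $A$ is their number.\\
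(3) The learning coefficient is the coefficient of $\log n$ in $\EE[F_n]$. The prior of Theorem 3 (2), which does not depend on $n$, therefore attains the optimal rate while raising no learning coefficient by more than $\varepsilon$.\\
(4) If ${\cal P}$ contains one doubling prior, selection by CV has worst-case error $O(1/n)$, however large ${\cal P}$ is.

\section{Examples}

\subsection{One Hidden Unit}

Let $y=a\tanh(bx)$ plus standard normal noise, with $x$ uniform on $[-1,1]$ and $(a,b)\in[0,1]^2$. Let $\varphi_\alpha$ have density $\alpha a^{\alpha-1}$, where $\alpha>0$. We show that
\begin{equation}\label{three}
R_n(\varphi_\alpha)\asymp\frac1n\quad(\alpha<1),\qquad
R_n(\varphi_1)\sim\frac{\log\log n}{n},\qquad
R_n(\varphi_\alpha)\sim\frac{\alpha-1}{2}\,\frac{\log n}{n}\quad(\alpha>1).
\end{equation}
Thus the uniform prior misses the optimal rate already in the smallest network.

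Put $T(z,x)=\tanh(\sqrt z\,x)/\sqrt z$. The functions $\partial_z^jT(z,\cdot)$, for $z\ge0$ and $j\ge0$, are linearly independent on every interval. Indeed, for $z>0$ the $j$th one has a pole of order $j+1$ at $x=i\pi/(2\sqrt z)$, where those with smaller $z$ are holomorphic. For $z=0$ it is a nonzero multiple of $x^{2j+1}$.

Let $u=ab$, $v=ab^3$, and $z=b^2$. In terms of the divided difference $T[z,z^*]$,
\[
uT(z)-u^*T(z^*)=(u-u^*)T(z^*)+\{v-v^*-z^*(u-u^*)\}T[z,z^*].
\]
Linear independence and compactness give $K\asymp|u-u^*|^2+|v-v^*|^2$. The pair $(u,v)$ ranges over $\Omega=\{0\le u^3\le v\le u\le1\}$, and its prior density is proportional to $u^{3(\alpha-1)/2}v^{-(\alpha+1)/2}$.

Let $\Lambda(r)$ equal $1$, $\log(e/r)$, or $r^{1-\alpha}$ according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. Let $\mu(r)$ be the prior mass of the square of radius $r\le1$ about $(u^*,v^*)$. We claim that
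\begin{equation}\label{square}
\mu_0(r)\lesssim\mu(r)\lesssim\Lambda(r)\mu_0(r),\qquad
\mu_0(r)=r^2(u^*+r)^{3(\alpha-1)/2}(v^*+r)^{-(\alpha+1)/2}.
\end{equation}
The square contains a part of $\Omega$ of area $cr^2$ on which $u\asymp u^*+r$ and $v\asymp v^*+r$. This gives the lower bound. If $v^*\ge2r$, the density is constant on the square up to bounded factors, which gives the upper bound. If $v^*<2r$, integrate the density over $u^3\le v\le\min(u,3r)$. In the three cases the result is at most a constant times
\[
u^{3(\alpha-1)/2}\min(u,r)^{(1-\alpha)/2},\qquad\log(e/u),\qquad1.
\]
Integration over $|u-u^*|\le r$ completes eq.(\ref{square}).

For $\alpha<1$, eq.(\ref{square}) shows that the prior is doubling. Let $\alpha\ge1$ and $L=\log\Lambda(\beta^{-1/2})$. If $\tau=\tau(\beta)\ge1/\beta$, comparison with $t=1/\beta$ gives
\[
\beta\tau-1\le\log\{V(\tau)/V(1/\beta)\}\le L+C\log(\beta\tau)+C.
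\]
Hence $U(\beta)\le(1+o(1))L$.

For the converse, fix a small $\eta>0$ and take $w^*=(s,1)$ with $s$ small. Half the squared $L^2$ distance from $s\tanh x$ to the linear functions is $\kappa s^2$, attained at $u_0sx$, where $\kappa,u_0>0$. Also $\|a\tanh(bx)-ux\|\lesssim v$. The set $K\le(1-\eta)\kappa s^2$ therefore lies in a region $u\asymp v\asymp s$. The set $K\le(1+\eta)\kappa s^2$ contains a region $|u-u_0s|\le cs$, $u^3\le v\le cs$. It follows that
\[
V((1-\eta)\kappa s^2)\lesssim s^\alpha,\qquad V((1+\eta)\kappa s^2)\gtrsim s^\alpha\Lambda(s).
\]
Choose $s$ by $(1+\eta)\kappa s^2\beta=(1-\eta)L$, so that $\log\Lambda(s)\sim L$. For large $\beta$, the function $\beta t-\log V(t)$ is smaller at $(1+\eta)\kappa s^2$ than anywhere on $[0,(1-\eta)\kappa s^2]$. Thus $\beta\tau(\beta)\ge(1-\eta)^2L/(1+\eta)$. We obtain $U(\beta)\sim L$, and Theorem 1 gives eq.(\ref{three}).

This model also separates the two classical selection criteria. Let the candidates be $\varphi_2$ and the prior with density proportional to $ab^3$. The latter is uniform on $\Omega$, hence doubling. The average of the two is comparable to $\varphi_2$. By Theorems 2 and 4, the worst-case error is $O(1/n)$ under selection by CV, and is asymptotic to $(\log n)/(2n)$ under selection by the marginal likelihood.

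\subsection{Three-Layer Neural Networks}

Let $y\in\RR^M$ be $\psi_w(x)=\sum_{i=1}^Ha_i\tanh(b_i\cdot x)$ plus standard normal noise. The input is uniform on $[-1,1]^N$, and $|a_i|,|b_i|\le1$. Put $P=\binom{3N-1}{N}$. We show that, if $M>N$ or $H>2P$, then every continuous positive prior satisfies
\begin{equation}\label{network}
R_n(\varphi)\sim\Delta\,\frac{\log n}{n},\qquad\Delta>0.
\end{equation}

Fix $w^0=(a^0,b^0)$ such that all $a_i^0$ and $b_i^0$ are nonzero and the $b_i^0$ are distinct up to sign. We first claim that a sequence of networks with $|b_i|\le1$ and unrestricted $a$ can converge to $\psi_{w^0}$ in $L^2$ only if $a$ stays bounded.

Suppose instead that $|a|\to\infty$. Along a subsequence, $b$ converges and the networks converge in $L^2$ on almost every segment $x=te$, $1/2\le t\le1$, $|e|=1$. Choose such an $e$ for which the numbers $z_i^0=(b_i^0\cdot e)^2$ are positive and distinct, and put $z_i=(b_i\cdot e)^2$. On the segment, each network lies in the span of the divided differences $T[z_1,\dots,z_i]$, $1\le i\le H$. These converge to linearly independent functions, whose span therefore contains the components of $\psi_{w^0}$. By the linear independence shown in Section 4.1, the limits of the $z_i$ are the $z_i^0$ in some order. Then the functions $\tanh(tb_i\cdot e)$ have linearly independent limits, so $a$ is bounded. This proves the claim.

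Now take $w^*=(sa^0,b^0)$. By the claim and linearity in $a$, the inequality $K\le cs^2$ forces $|a|\le Cs$. Hence $V(cs^2)\lesssim s^{MH}$.

On the other hand, all parameters with $\|\psi_w\|\lesssim s$ have $K\lesssim s^2$. They include the set $|b_i|\le s$, of volume $cs^{NH}$. By Taylor expansion, as in Watanabe's bound for $\lambda$ (see \cite{W26}), they also include the set
\[
|b_i|\le s^{1/(2N)},\qquad\Bigl|\sum_ia_ib_i^\gamma\Bigr|\le s\quad\mbox{for all multi-indices with }|\gamma|<2N.
\]
For each $b$ these are $MP$ linear conditions on $a$, so this set has volume at least $cs^{H/2+MP}$. Under either hypothesis, $V(Cs^2)\gtrsim s^\kappa$ for some $\kappa<MH$. Thus $\log D(t)\gtrsim\log(1/t)$, and Theorem 2 gives eq.(\ref{network}).

\subsection{Iterated Logarithms}

Section 4.1 realizes $k=1$ and $k=2$. For $j\ge1$ we realize $k=j+2$. Take the normal model with identity covariance and mean $(\theta_1,\dots,\theta_j,v)\in[0,1]^{j+1}$. Add redundant parameters $s_i\in[\theta_i,e]$, set $\theta_{j+1}=1$, and use the standard prior with density proportional to
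\[
\prod_{i=1}^j\frac{\theta_i}{s_i}\cdot\Bigl(\frac{\theta_1^2}{v+\theta_1^2}+\sum_{i=1}^j\frac{s_i}{\theta_{i+1}}\Bigr).
\]
Consider the cube of radius $r$ about the true mean. From here on, $\theta_i$ stands for $\max(\theta_i^*,r)$, and $L_i=\log(e/\theta_i)$. Integration over $s$ and $\theta$ shows that the mass of the cube is comparable to
\[
r^{j+1}\prod_{i=1}^j(\theta_iL_i)\cdot(I_r+S),\qquad S=\sum_{i=1}^j\frac1{\theta_{i+1}L_i},
\]
where $I_r$ is the average of $\theta_1^2/(v+\theta_1^2)$ over $v\in[0,1]$ with $|v-v^*|\le r$.

When $r$ is doubled, only $I_r$ can change by an unbounded factor, and only if $v^*<4r$. In that case put $y=\min(1,\theta_1^2/r)$. Then $I_r\gtrsim y$ and $I_{2r}\lesssim y\log(e/y)$, and both orders are attained at $v^*=2r$. The largest ratio of masses over $v^*$ is therefore comparable to
\[
\frac{y\log(e/y)+S}{y+S}.
\]
This is at most $2$ unless $S\le y\log(e/y)\le1$. These inequalities imply $L_{i+1}\le1+\log L_i$ and
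\[
\log(e/y)\lesssim1+\log L_j\lesssim\log^{(j+1)}(1/r).
\]
So the ratio is $O(\log^{(j+1)}(1/r))$. This order is attained by taking $\theta_{i+1}=L_i^{-1/2}$ for $i<j$ and $r=\theta_1^2L_j$, since then $S\asymp y=1/L_j$. Hence $\log D(t)\asymp\log^{(j+2)}(1/t)$.

\section{Basic Lemmas}

The first lemma is a version of Watanabe's standard form of the likelihood \cite{W09} that is uniform in the true parameter. Uniform local geometry was established for finite mixtures, by a different method, in \cite{GvH}.

\begin{Lemma}
There is an analytic map $\Phi:W\to\RR^{d'}$ with the following properties.\\
{\rm(1)} $K(w^*,w)\asymp|\Phi(w^*)-\Phi(w)|^2\asymp\|p(\cdot|w^*)-p(\cdot|w)\|_1^2$ on $W\times W$.\\
{\rm(2)} For some $m_1\in L^2(Q\,dx)$ and almost every $x$, the bound $|f(x,w)|\le m_1(x)|\Phi(w^*)-\Phi(w)|$ holds on $W\times W$.\\
{\rm(3)} There are random variables $\Xi=\Xi_{n,w^*}$ with $\EE[\Xi^2]\le C$ such that, almost surely,
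\begin{equation}\label{xi}
|K_n(w)-K(w)|\le\Xi\sqrt{K(w)/n}\qquad\mbox{for all }w\in W.
\end{equation}
\end{Lemma}
(Proof of Lemma 1)
Bounded functions supported in one of the sets $\{m\le A\}$ form a dense subspace of $L^2=L^2(Q\,dx)$. Choose a real orthonormal basis $e_1,e_2,\dots$ from this subspace. Put
\[
\Phi_j(w)=\int e_j(x)\ell(x,w)Q(x)dx,\qquad f_j(z)=\Phi_j(w^*)-\Phi_j(w),\qquad z=(w^*,w).
\]
Then $f=\sum_jf_je_j$ is a holomorphic function of $z$ with values in $L^2$.

Fix $z_0\in W\times W$. The ring of germs at $z_0$ is Noetherian, so finitely many germs $f_1,\dots,f_{d'}$ generate the ideal $I$ generated by all the $f_j$. We use Cartan's division theorem with bounds \cite[Chapter II.D]{GR}. It gives, for each small neighborhood $B$ of $z_0$, a neighborhood $B'$ and a constant $C$ with the following property. Every bounded holomorphic $g$ on $B$ whose germ is in $I$ equals $\sum_{j\le d'}a_jf_j$ on $B'$, with holomorphic $a_j$ and $\sup_{B'}|a_j|\le C\sup_B|g|$.

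The mean value inequality on a neighborhood larger than $B$ gives $\sum_i\sup_B|f_i|^2<\infty$. Dividing every $f_i$, we obtain $f=\sum_{j\le d'}a_jf_j$ on $B'$, where the $a_j$ are now bounded holomorphic functions with values in $L^2$. Expand them as $a_j=\sum_\gamma a_{j\gamma}(x)(z-z_0)^\gamma$. Cauchy's estimates give $\sum_{j,\gamma}\|a_{j\gamma}\|_{L^2}\rho^{|\gamma|}<\infty$ for some $\rho>0$. For almost every $x$, the series converge uniformly on the polydisc of radius $\rho$. By continuity in $z$, the division identity holds throughout that polydisc for almost every $x$.

Cover $W\times W$ by finitely many such polydiscs, take the largest $d'$, and put $\Phi=(\Phi_1,\dots,\Phi_{d'})$. Then (2) holds with $m_1=\sum|a_{j\gamma}|\rho^{|\gamma|}$, where the sum also runs over the polydiscs.

Since $e^{-f}-1+f\le\frac12f^2\max(1,e^{-f})$, we have $K\le\frac12\|f\|_{L^2}^2\lesssim|\Phi(w^*)-\Phi(w)|^2$. On the supports of $e_1,\dots,e_{d'}$ the envelope $m$ is bounded, so $|f|Q\lesssim|p(x|w^*)-p(x|w)|$ there. Together with Pinsker's inequality, this gives
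\[
|\Phi(w^*)-\Phi(w)|\lesssim\|p(\cdot|w^*)-p(\cdot|w)\|_1\le\sqrt{2K},
\]
which proves (1). Finally, eq.(\ref{xi}) holds with
\[
\Xi=C\sum\rho^{|\gamma|}\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\{a_{j\gamma}(X_i)-\EE[a_{j\gamma}(X_i)]\}\Bigr|.
\]
Since $p(x|w^*)\le Q(x)$, Minkowski's inequality bounds $\EE[\Xi^2]$ uniformly. (Q.E.D.)

\medskip
For $0<\eta\le1/2$, write
\[
\tau_+=(1+\eta)\tau((1-\eta)n),\qquad\tau_-=(1-\eta)\tau((1+\eta)n).
\]

\begin{Lemma}
There is a constant $C$, depending only on $\eta$, such that almost surely, for all priors,
\[
\EE_\varphi[(K-\tau_+)_+]+\EE_\varphi[(\tau_--K)_+]\le C(1+\Xi^2)/n.
\]
\end{Lemma}
(Proof of Lemma 2)
Let $b\in\{1-\eta,1+\eta\}$, $s=n\tau(bn)$, and $\delta=\eta^2/8$. By the definition of $\tau$,
\[
V(t/n)\le V(s/n)e^{b(t-s)}\qquad(t\ge0).
\]
By eq.(\ref{xi}), $|nK_n-nK|\le\delta nK+\Xi^2/(4\delta)$. The normalizing integral $\int e^{-nK_n}d\varphi$ is therefore at least $V(s/n)\exp\{-(1+\delta)s-\Xi^2/(4\delta)\}$. For $t\ge0$, it follows that the posterior probability of $t\le nK<t+1$ is at most
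\[
\exp\{2+4\Xi^2/\eta^2-(1-b)(t-s)+\delta(t+s)\}.
\]
Suppose that $b=1-\eta$ and $t\ge(1+\eta)s$, or that $b=1+\eta$ and $t\le(1-\eta)s$. In both cases $(1-b)(t-s)=\eta|t-s|$ and $t+s\le3|t-s|/\eta$. So the exponent is at most $2+4\Xi^2/\eta^2-\eta|t-s|/2$.

Sum over unit intervals. For $x\ge0$, each of the events $n(K-\tau_+)>x$ and $n(\tau_--K)>x$ has posterior probability at most $\min\{1,C\exp(4\Xi^2/\eta^2-\eta x/2)\}$. Integration over $x$ proves the lemma. (Q.E.D.)

\begin{Lemma}
For every prior the following hold.\\
{\rm(1)} If $t$ minimizes $\beta t-\log V(t)$ up to an additive error $A$, then $(\beta-\beta')(t-\tau(\beta'))\le A$ for all $\beta'>0$. In particular, $\tau$ is nonincreasing.\\
{\rm(2)} $U(\beta)\le2+2\log D(1/\beta)$.\\
{\rm(3)} If $u>0$ and $U(\beta)\le u$ for all $\beta\le u/t$, then $\log D(t)\le2u$.
\end{Lemma}
(Proof of Lemma 3)
For (1), compare $t$ with $\tau(\beta')$ in the two minimization problems and add the inequalities.

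For (2), we may assume $\tau=\tau(\beta)\ge2/\beta$. Comparison with $\tau/2$ gives $\beta\tau/2\le\log\{V(\tau)/V(\tau/2)\}\le\log D(1/\beta)$.

For (3), let $\Psi(\beta)$ be the minimum value of $\beta t-\log V(t)$. Take $s\ge t$ and $\beta=u/s$. Then $\tau(\beta)\le s$, and so
\[
-\log V(s)\le\Psi(\beta)\le\Psi(\beta/2)+\frac\beta2\tau(\beta/2)\le\{u-\log V(2s)\}+u.
\]
(Q.E.D.)

\medskip
Volumes of subanalytic families are polynomials in subanalytic functions and their logarithms \cite{CLR}. We need a form of this fact without cancellation. A {\it term} is a function
\[
1_B(z)\prod_ig_i(z)^{c_i}(1+|\log g_i(z)|)^{n_i},
\]
where $B$ is subanalytic, the $g_i$ are positive and subanalytic on $B$, the $c_i$ are real, and the $n_i$ are nonnegative integers.

\begin{Lemma}
For a standard prior, $V(w^*,t)$ is comparable on $W\times(0,\infty)$ to a finite sum of terms.
\end{Lemma}
(Proof of Lemma 4)
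The function $K(w^*,w)$ is analytic near $W\times W$. The integrand that defines $V$ is therefore comparable to a finite sum of terms in $(w^*,t,w)$. We integrate one coordinate of $w$ at a time. At intermediate steps we also allow summands equal to $\infty$ on a subanalytic set and to $0$ elsewhere. This type is preserved by integration, and it is absent at the end because $V\le1$.

Consider a term in $(z,y)$, where $y$ is a bounded real variable. The preparation theorem \cite{LR} partitions its support into finitely many cells. A cell is either a graph over $z$, which contributes nothing, or has intervals as fibers. On a cell of the second kind,
\[
g_i(z,y)\asymp h_i(z)|y-\zeta(z)|^{q_i},
\]
where the $q_i$ are rational, $h_i$ and $\zeta$ are subanalytic, and $\zeta(z)$ lies outside the fiber. Thus $|y-\zeta(z)|$ ranges over an interval $(a(z),b(z))$. Put $\kappa=1+\sum_ic_iq_i$. The integral over the fiber is comparable to $\prod_ih_i^{c_i}$ times
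\[
\int_{\log a}^{\log b}E(s)ds,\qquad E(s)=e^{\kappa s}\prod_i(1+|\log h_i+q_is|)^{n_i}.
\]
Where $b<2a$, this integral is comparable to $E(\log b)(b-a)/b$. Where $a=0$ and $\kappa\le0$, it is infinite. In the remaining cases it is comparable to $E(\log b)$ if $\kappa>0$, to $E(\log a)$ if $\kappa<0$, and to
\[
(1+\log(b/a))\prod_i\bigl(1+|\log(h_ia^{q_i})|+|\log(h_ib^{q_i})|\bigr)^{n_i}
\]
if $\kappa=0$. The last estimate holds because the modulus of an affine function is comparable to its maximum outside an arbitrarily small fixed fraction of the interval. Each finite expression obtained is comparable to a finite sum of terms. (Q.E.D.)

\medskip
The last lemma is the source of the iterated logarithms.

\begin{Lemma}
Let $a_j,b_j\in\RR^r$ be finitely many vectors and let $\gamma\in[0,\infty)^r$. For $y\in[0,\infty)^r$, put $l_i=\log(1+y_i)$ and
\[
h(y)=\min_j(a_j\cdot y+b_j\cdot l),\qquad\Gamma(T)=\sup\{h(y):\gamma\cdot y\le T\}.
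\]
Suppose that $\Gamma(T)$ is finite for all $T\ge0$. Then either $\Gamma$ is bounded, or $\Gamma(T)\asymp\log^{(k)}T$ as $T\to\infty$ for some $k\ge0$.
\end{Lemma}
(Proof of Lemma 5)
The function $h$ is Lipschitz. Setting the coordinates with $\gamma_i>0$ to zero shows that $\Gamma(T)\le\Gamma(0)+CT$. Suppose that $\Gamma$ is unbounded. Take any sequence of points $y$ along which $\omega=h(y)\to\infty$; we suppress its index. We shall prove two statements.

(a) $\Gamma(T)\gtrsim\log^{(k)}T$ for some $k\ge0$.

(b) If $\log^{(k+1)}(\gamma\cdot y)=o(\omega)$ along the sequence, then $\Gamma(T)\gtrsim\log^{(k)}T$.

\noindent
These imply the lemma. Take the least $k$ in (a). If $k=0$, the linear upper bound finishes the proof. If $k\ge1$ and $\Gamma$ is not $O(\log^{(k)}T)$, then some sequence satisfies the hypothesis of (b) with $k-1$ in place of $k$. This contradicts the choice of $k$.

{\it Separation of scales.} Along a subsequence,
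\[
(y,l)=\sum_{s=1}^qe_sv_s+o(\omega),\qquad e_q=\omega,\qquad e_s/e_{s+1}\to\infty,
\]
with fixed vectors $v_s\in\RR^{2r}$. To see this, repeatedly subtract the orthogonal projection on a limiting direction. After finitely many steps the remainder is $O(\omega)$. Divide it by $\omega$ and take a limit to obtain $v_q$.

The {\it level} of a linear form $\Lambda$ on $\RR^{2r}$ is the first $s$ with $\Lambda(v_s)\ne0$, and is $\infty$ if there is none. Along the sequence, a form of level $s$ is asymptotic to $\Lambda(v_s)e_s$, and a form of level $\infty$ is $o(\omega)$. We use the finitely many forms
\[
y_i,\qquad l_i,\qquad l_i-l_{i'},\qquad\gamma\cdot y,\qquad a_j\cdot y+b_j\cdot l.
\]
Choose $B$ so large that the following holds whenever $e'_q>0$ and $e'_s\ge Be'_{s+1}$ for $s<q$. At the point $(y',l')=\sum_se'_sv_s$, each of these forms of finite level $s$ has the sign of $\Lambda(v_s)e'_s$ and is within a factor $2$ of it. Forms of level $\infty$ vanish at this point. In particular $y'\ge0$ and $l'\ge0$.

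{\it Choice of new scales.} If $y_i$ has finite level $s$, then $l_i=\log e_s+O(1)$ has level greater than $s$. So $l'_i$ depends only on $e'_{s+1},\dots,e'_q$. For a large real number $x$ we may therefore define, by downward recursion,
\[
e'_q=x,\qquad e'_s=B\max\bigl(\{e'_{s+1}\}\cup\{\exp(l'_i):y_i\mbox{ has level }s\}\bigr).
\]
Suppose that $y_i$ and $y_{i'}$ have finite levels $s\le s'$. Then $l_i-l_{i'}$ is bounded below along the sequence, and so $l'_i\ge l'_{i'}$. Hence
\[
\exp(l'_i)\le e'_s\le B^q\max(x,\exp(l'_i)),
\]
which gives $\log(1+y'_i)=l'_i+O(\log x)$. This also holds if $y_i$ has level $\infty$, because then $y'_i=l'_i=0$.

Each form $a_j\cdot y+b_j\cdot l$ is at least $\omega$ along the sequence. It thus has a finite level and a positive leading coefficient, and its value at $(y',l')$ is at least $cx$. Consequently
\begin{equation}\label{hx}
h(y')\ge cx-O(\log x)\gtrsim x.
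\end{equation}
The recursion gives $\gamma\cdot y'\le\exp^{(q)}(Cx)$, and (a) follows.

{\it Proof of {\rm(b)}.} We show by induction on $k$ that $\log^{(k+1)}e_s=o(\omega)$ implies $e'_s\le\exp^{(k)}(Cx)$. Consider the indices $i$ for which $y_i$ has level at least $s$. They satisfy $l_i\lesssim\log e_s$. If $k=0$, all these $l_i$ have level $\infty$, and so $e'_s\le B^qx$. If $k\ge1$, each has level $\infty$ or a level $s'$ with $\log^{(k)}e_{s'}=o(\omega)$. The induction hypothesis then gives $l'_i\lesssim\exp^{(k-1)}(Cx)$, and the recursion gives the asserted bound.

The form $\gamma\cdot y$ has finite level, because $\omega\lesssim\gamma\cdot y$. Under the hypothesis of (b), we conclude that $\gamma\cdot y'\le\exp^{(k)}(Cx)$. Together with eq.(\ref{hx}), this proves (b). (Q.E.D.)

\section{Proofs of the Theorems}

\subsection{Proof of Theorem 1}

By eq.(\ref{jensen}) and Lemma 2, $G_n\le\EE_\varphi[K]\le\tau_++C(1+\Xi^2)/n$. Taking expectations gives the upper bound.

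For the lower bound, eqs.(\ref{jensen}) and (\ref{xi}) give
\[
\CV_n\ge(1-\eta/2)\EE_\varphi[K]-\Xi^2/(2\eta n).
\]
Apply this at sample size $n+1$, and apply Lemma 2 with $\eta/2$. By eq.(\ref{unbiased}),
\[
\GG_n\ge(1-\eta/2)^2\,\tau((1+\eta/2)(n+1))-C/n.
\]
For $n\ge3/\eta$, the result follows because $\tau$ is nonincreasing. For smaller $n$, it follows from $\tau\le\max K$ after enlarging $C$. (Q.E.D.)

\subsection{Proof of Theorem 2, Classification}

A standard prior has full support. By compactness, $\inf_{w^*}V(w^*,t)>0$, so $D(t)$ is finite for every $t>0$.

Apply Lemma 4 to $V(w^*,t)$ and $V(w^*,2t)$. Partition $W\times(0,1]$ into finitely many subanalytic pieces, on each of which a fixed set of terms is nonzero. Refine the partition and replace $g_i$ by $1/g_i$ where necessary, so that all the functions $g_i$ take values in $(0,1]$. Include $t$ among them.

On one piece, the closure of the image of $g=(g_i)$ is compact and subanalytic. By uniformization and resolution of singularities \cite{BM}, it is the image of a compact real analytic manifold under an analytic map. This map can be chosen so that, on each component, the product of its coordinates vanishes identically or has normal crossings. Components of the first kind do not meet the image of $g$. The others are covered by finitely many coordinate cubes, on which each $g_i$ is a monomial times a unit. Hence the image of $(-\log g_i)_i$ lies within finite Hausdorff distance of a finite union of cones $\{Ey:y\in[0,\infty)^r\}$, where each matrix $E$ has nonnegative entries.

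On each cone, $\log(1/t)=\gamma\cdot y+O(1)$ with $\gamma\ge0$. Every term is comparable to a finite sum of functions $e^{a\cdot y}\prod_i(1+y_i)^{b_i}$. A finite sum of positive functions is comparable to their maximum. Therefore $\log\{V(2t)/V(t)\}$ is, up to a bounded error, the maximum of finitely many functions $h$ of the kind in Lemma 5. The corresponding functions $\Gamma$ satisfy, for small $t$,
\[
\max\Gamma(\log(1/t)-C)-C\le\log D(t)\le\max\Gamma(\log(1/t)+C)+C.
\]
In particular they are finite. By Lemma 5, either $D$ is bounded or $\log D(t)\asymp\log^{(k)}(1/t)$ for some $k\ge1$. The bounded case is settled by Theorem 3 (1), whose proof does not use Theorem 2.

Consider the second case. Let $\tilde V\asymp V$ be the sum of terms from Lemma 4. Let $\tilde U(\beta)$ be the supremum of $\beta t$ over all $w^*$ and all $t>0$ that minimize $\beta t-\log\tilde V(w^*,t)$ up to an additive error $1$. This function is definable in the structure $\RR_{\rm an,exp}$, which is o-minimal \cite{DM}. A definable function of one variable is eventually monotone, so $\tilde U(\beta)/\log^{(k)}\beta$ has a limit $\Delta\in[0,\infty]$. By Lemma 3 (1),
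\[
\frac{U((1+\eta)\beta)}{1+\eta}-\frac C\eta\le\tilde U(\beta)\le\frac{U((1-\eta)\beta)}{1-\eta}+\frac C\eta.
\]
Since $\eta$ is arbitrary, $U(\beta)/\log^{(k)}\beta\to\Delta$.

Lemma 3 (2) gives $\Delta<\infty$. Suppose that $\Delta=0$. Since $U(\beta)\le\beta\max K$ is locally bounded, Lemma 3 (3) would apply with $u=\delta\log^{(k)}(1/t)$ for every $\delta>0$ and all small $t$. This contradicts the order of $\log D(t)$. Hence $\Delta>0$. Taking suprema in Theorem 1, and letting $n\to\infty$ and then $\eta\to0$, we obtain $nR_n/\log^{(k)}n\to\Delta$. Section 4 shows that every case occurs. (Q.E.D.)

\subsection{Proof of Theorem 2, Priors Chosen from Data}

Let $\tau_\pm$ refer to $\varphi_0$. The integrands in Lemma 2 are nonnegative, so the assumption on the posterior gives
\[
\tau_--CA(1+\Xi^2)/n\le\EE_{\hat\varphi}[K]\le\tau_++CA(1+\Xi^2)/n.
\]
The gap $J(\varphi)=\EE_\varphi[K]-G_n(\varphi)$ can be written as
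\[
J(\varphi)=\int p(x|w^*)\min_{r>0}\EE_\varphi\Bigl[\frac{p(x|w)}r-1-\log\frac{p(x|w)}r\Bigr]dx.
\]
The bracket is nonnegative, so $0\le J(\hat\varphi)\le AJ(\varphi_0)$. By Lemma 2 and Theorem 1, $\EE[J(\varphi_0)]\le\tau_+-\tau_-+C/n$. Hence
\[
(1+A)\sup_{w^*}\tau_--A\sup_{w^*}\tau_+-\frac{CA}n\le R_n(\hat\varphi)\le\sup_{w^*}\tau_++\frac{CA}n.
\]
In the doubling case the right side is $O(1/n)$, and Theorem 3 (1) supplies the lower bound. Otherwise both suprema equal $(1+O(\eta)+o(1))\Delta\log^{(k)}n/n$, and we let $n\to\infty$ and then $\eta\to0$. (Q.E.D.)

\subsection{Proof of Theorem 3}

(1) By the first condition on the model and continuity, for every $n$ there are $w,w'\in W$ with $K(w,w')=c/n$, where $c\le1/4$. By Pinsker's inequality, the two laws of $X^n$ are at total variation distance at most $1/2$. By Lemma 1, the two densities are at $L^1$ distance at least $c'/\sqrt n$. Any estimated density therefore misses one of them by $c'/(2\sqrt n)$ with probability at least $1/4$ when that one is true. Pinsker's inequality now gives the lower bound of order $1/n$.

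Theorem 1 with $\eta=1/2$ gives
\[
\tfrac13U(3n/2)-C\le nR_n\le3U(n/2)+C.
\]
Since $\tau$ is bounded and nonincreasing, $1+\sup_nnR_n\asymp1+\sup_\beta U(\beta)$. By Lemma 3 (2) and (3), this is comparable to $1+\log D(0)$.

\medskip
(2) Every compact subset of a Euclidean space carries a doubling measure \cite{VK}. We give a direct construction that also stays close to $\varphi_0$.

Let $Y=\Phi(W)$ and $r_k=2^{-k}$. Let $Y_k$ be a maximal $r_k$-separated subset of $Y$. Volume comparison gives
\begin{equation}\label{net}
e^{-a}\le\sum_{y\in Y_k}e^{-a|y-z|/r_k}\le C_a\qquad(z\in Y,\ a>0).
\end{equation}
Draw $w$ from $\varphi_0$ and put $\theta_0=\Phi(w)$. For $k\ge1$, set $\theta_k=\theta_{k-1}$ with probability $1-\varepsilon/3$. Otherwise let $\theta_k$ jump to $y\in Y_k$ with probability proportional to $e^{-|y-\theta_{k-1}|/r_k}$. We write $\mathbf P$ and $\mathbf E$ for the law of this chain and its expectation.

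By eq.(\ref{net}), the conditional mean of $\exp\{\frac34|\theta_k-\theta_{k-1}|/r_k\}$ given the past is at most a constant $C_0$. Jensen's inequality, applied at each later step, gives
\begin{equation}\label{drift}
\mathbf E\Bigl[\exp\Bigl\{\frac{3}{2r_k}\sum_{i\ge1}|\theta_{k+i}-\theta_{k+i-1}|\Bigr\}\Bigm|\theta_k\Bigr]\le\prod_{i\ge1}C_0^{2^{1-i}}=C_0^2.
\end{equation}
Thus $\theta_k$ converges to some $\theta_\infty\in Y$. Define $\varphi$ as the law of the lexicographically smallest point of $\Phi^{-1}(\theta_\infty)$.

We check that $\varphi$ is doubling. For $z\in Y$ and $k\ge1$, put $M_k=\mathbf E[e^{-|\theta_{k-1}-z|/r_k}]$. At step $k$, the chain jumps to a net point within $r_k$ of $z$ with probability at least $c\varepsilon M_k$. By eq.(\ref{drift}) and Markov's inequality, there is a constant $A$ such that
\[
\mathbf P(|\theta_\infty-z|\le Ar_k)\ge c\varepsilon M_k.
\]
In the other direction, for every $B>0$,
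\[
\mathbf P(|\theta_\infty-z|\le Br_k)\le C_0^2e^{3B/2}\,\mathbf E[e^{-3|\theta_k-z|/(2r_k)}]\le Ce^{3B/2}M_k.
\]
The last step uses eq.(\ref{net}) and
\[
\sum_{y\in Y_k}e^{-|\theta-y|/r_k}e^{-3|y-z|/(2r_k)}\le e^{-|\theta-z|/r_k}\sum_{y\in Y_k}e^{-|y-z|/(2r_k)}.
\]
Also $M_1\ge c$, so balls of radius at least $Ar_1$ have mass at least $c\varepsilon$. Hence two concentric balls whose radii have bounded ratio have masses within a factor $C/\varepsilon$. By Lemma 1 (1), $D(0)\le C/\varepsilon$, and part (1) gives the bound on $R_n$.

For the free energy, let $k=\lceil\log_2n\rceil$. With probability $(1-\varepsilon/3)^k$, independently of $\theta_0$, no jump occurs in the first $k$ steps. Given this event and $\theta_0$, eq.(\ref{drift}) bounds the mean of $|\theta_\infty-\theta_0|$ by $C/n$. Restrict the marginal likelihood of $\varphi$ to this event, and use Lemma 1 (2) and Jensen's inequality. We obtain
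\[
F_n(\varphi)\le F_n(\varphi_0)-k\log(1-\varepsilon/3)+\frac Cn\sum_{i=1}^nm_1(X_i).
\]
The middle term is at most $\varepsilon\log n+1$, and the last has bounded expectation. (Q.E.D.)

\subsection{Proof of Theorem 4}

Put $Z=\EE_{\hat\varphi}[K]^{1/2}$, which is bounded. Eqs.(\ref{jensen}) and (\ref{xi}) hold for all priors simultaneously. For each $\varphi\in{\cal P}$ they give
\[
Z^2-\Xi Z/\sqrt n\le\CV_n(\hat\varphi)\le\CV_n(\varphi).
\]
Let $z=\EE[Z^2]^{1/2}$. By eq.(\ref{unbiased}) and the Cauchy--Schwarz inequality, $z^2-Cz/\sqrt n\le\GG_{n-1}(w^*,\varphi)$. Therefore $z\le\GG_{n-1}(w^*,\varphi)^{1/2}+C/\sqrt n$. Finally, $\GG_n(w^*,\hat\varphi)\le z^2$ by eq.(\ref{jensen}). (Q.E.D.)

\section{Discussions}

\subsection{Bayesian Inference and Maximum Likelihood}

A maximum likelihood estimator $\hat w$ satisfies $K_n(\hat w)\le0$. By eq.(\ref{xi}), $K(\hat w)\le\Xi^2/n$, so its worst-case error is $O(1/n)$ in every model considered here. In the networks of Section 4.2, the worst-case error of Bayesian prediction with a continuous positive prior exceeds it by a factor of order $\log n$.

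This is consistent with the law $\lambda/n$, because the least favorable true parameter moves with $n$. The large prior mass at a singularity makes $\lambda$ small when the truth lies on it. The same mass draws the posterior away from a nearby truth, until $nK$ outweighs the logarithm of the mass ratio. Theorem 3 shows that almost all of the first effect can be kept while the second is made bounded.

\subsection{Scope of the Results}

We assumed that the true distribution belongs to the model. The analyticity condition excludes ReLU networks and normal mixtures on an unbounded sample space. The remainder in Theorem 1 has order $1/n$, so the theorem does not replace the sharper expansions for a fixed true distribution in \cite{W09,W15}. Theorem 4 is proved for CV only, and not for WAIC.

The prior of Theorem 3 (2) need not have a density, and its comparison with $\varphi_0$ concerns the cumulative error. Section 4.1 gives a standard doubling prior for one model. We do not know whether every analytic model has one.

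\section{Conclusion}

We determined the possible worst-case learning curves of standard priors in analytic models, characterized the priors with the optimal rate, and constructed such a prior for every model. Hyperparameter tuning that changes the density by a bounded factor cannot repair a slow rate. Cross validation does repair it once the candidates include a doubling prior. A natural next step is to find doubling priors for neural networks that are convenient for posterior sampling.

\end{document}
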